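# Polynomial Estimation of the Square Amplitude of a Noise-Free Quantized Sine Wave: Least Bias in the Random Phase Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—The least squares (LS) estimator of the square amplitude of a quantized sine wave is a quadratic form in the data, and it is biased. This paper asks whether another quadratic form, or a polynomial of higher degree, can remove the bias. The sine wave is noise-free and coherently sampled, with uniform random phase and amplitude $A\in[0,A_m]$. The quantizer is uniform, with step $\Delta\le 2A_m/3$. If the offset $d$ is only known to lie in $[-\Delta/2,\Delta/2]$, every polynomial of degree at most three has worst-case bias at least $c\Delta^{3/2}A_m^{1/2}$, for every record length. LS attains this order on long records. At degree four, the infimum over coefficients and record lengths drops to exactly $\Delta^2/2$, which no estimator can improve. Four is also the least degree that allows uniformly consistent estimation for $\Delta/2+|d|\le A\le A_m$. If the offset is known to be zero, suitable quadratic forms on long records have bias $o(\Delta^{3/2}A_m^{1/2})$ as $A_m/\Delta\to\infty$, so LS is then not of optimal order.

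## I. Introduction

### A. Polynomial Estimation and Quantization

The LS sine fit estimates the square amplitude by a weighted sum of products of quantized samples. So do the sample variance, a windowed periodogram, and any linear combination of harmonic powers. Carbone and Schoukens [1] proved that the LS weights give a biased and inconsistent estimator. This leaves open whether the fault lies in the weights or in the degree. How small can the bias be if all coefficients are free, and which degree is needed for consistency?

### B. The State-of-the-Art

In [1], the asymptotic LS bias is expressed by a Bessel series and bounded by $O(\Delta^{4/3})$. A faster decay is conjectured, and offsets are examined numerically. The series belongs to the classical theory of quantized sinusoids [2]. The order $\Delta^{3/2}$ for LS follows from it directly and is not claimed as new.

Bias reduction has been pursued by modifying the fit [3] and by nonlinear processing of threshold counts [4], [5]. These works analyze particular procedures and do not bound the bias of a whole class.

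For Gaussian inputs, the correlation of quantized data is given by the Van Vleck and Price formulas; see [6] for multilevel quantizers. Lemma 1 below is their sinusoidal counterpart. Quadratic estimators of quadratic functionals can be suboptimal in Gaussian sequence models [7]. Higher-order spectra have been used to identify finite mixtures of randomly shifted signals [8] and low-rank covariances under random shifts [9]. None of these results covers the present problem.

### C. The Main Results in this Paper

The results are listed in Tab. I. Sections II and III state them, Section IV discusses their scope, and the Appendices contain the proofs.

**Table I.** Worst-case bias over $0\le A\le A_m$ for noise-free data, with $a=A_m/\Delta$. The last three rows are infima over estimators and record lengths.

| Estimators | Offset unknown in $[-\Delta/2,\Delta/2]$ | Offset known to be zero |
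|---|---|---|
| LS, long records | order $\Delta^2\sqrt a$ | order $\Delta^2\sqrt a$ |
| Degree 2 or 3 | order $\Delta^2\sqrt a$ | $o(\Delta^2\sqrt a)$, but at least $49\Delta^2/128$ |
| Degree 4 | $\Delta^2/2$ | $\Delta^2/8$ |
| Unrestricted | $\Delta^2/2$ | $\Delta^2/8$ |

## II. System Model and a Motivating Example

The model is that of [1], with the offset included:

$$
y_i=\Delta\left\lfloor \frac{A\cos(k_i+\varphi)+d}{\Delta}+\frac12\right\rfloor,\qquad k_i=\frac{2\pi\lambda i}{N},\qquad i=0,\dots,N-1. \tag{1}
$$

With $j=\sqrt{-1}$ and $Y_n=N^{-1}\sum_i y_ie^{-jnk_i}$, the LS estimator of $A^2$ is $4|Y_1|^2$ for $N\ge3$.

Consider two sources with zero offset and uniform random phase. The first has $A^2=\Delta^2/2$. The second selects, once per record and with equal probabilities, either $A^2=9\Delta^2/32$ or $A^2=9\Delta^2/4$. Its mean square amplitude is $81\Delta^2/64$, more than 2.5 times that of the first.

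App. A shows that the two quantized outputs have the same autocorrelation at every lag, and that their odd moments vanish. Every polynomial of degree at most three therefore has the same mean under both sources. At one of the three amplitudes, its bias has magnitude at least

$$
\frac12\left(\frac{81}{64}-\frac12\right)\Delta^2=\frac{49}{128}\Delta^2. \tag{2}
$$

This example excites only three output codes. A much larger obstruction appears when many codes are excited and the offset is uncertain.

## III. Polynomial Estimators of the Square Amplitude

### A. Signal and System

Three assumptions are made throughout.

- (Assumption 1) The integers $\lambda$ and $N$ are known and coprime.
- (Assumption 2) The phase $\varphi$ is uniform in $[0,2\pi)$. There is no additive noise and no overload.
- (Assumption 3) The parameters satisfy $0\le A\le A_m$ and $d\in D$, where $A_m\ge3\Delta/2$ and $D\subseteq[-\Delta/2,\Delta/2]$.

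Define the least worst-case bias at degree $r$ by

$$
\beta_r(D)=\inf_{N}\ \inf_{\deg P\le r}\ \sup_{0\le A\le A_m,\ d\in D}\left|E\,P(y_0,\dots,y_{N-1})-A^2\right|.
$$

The real coefficients of $P$ are unrestricted and may depend on $N,\lambda,\Delta,A_m$ and $D$. Let $\beta_\infty(D)$ be the same infimum over all functions $P$. The symbols $c$ and $C$ denote positive absolute constants.

### B. Mathematical Modeling

Two samples separated by a phase lag $t$ trace a Lissajous ellipse as $\varphi$ varies. The correlation of their quantized values is governed by the number of threshold pairs inside this ellipse.

**Lemma 1.** *Let $\Delta=1$, $A>0$ and $d\in\{0,1/2\}$. Let $R_d(t;A)$ be the autocovariance of the quantized waveform. Then*

$$
R_d(\tau;A)=\frac1{2\pi}\int_\tau^{\pi/2}\mathcal N_d(A,t)\,dt,\qquad 0\le\tau\le\frac\pi2, \tag{3}
$$

*where $\mathcal N_d(A,t)$ counts the integer pairs $(m,n)$ such that*

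$$
\frac{m^2}{4\cos^2(t/2)}+\frac{n^2}{4\sin^2(t/2)}<A^2, \tag{4}
$$

*with $m+n$ odd if $d=0$ and even if $d=1/2$.*

Choosing a quadratic estimator thus amounts to choosing a signed average of lattice point counts.

### C. Quadratic and Cubic Estimation: Bias

**Theorem 1.** *If $D$ contains $0$ and $\pm\Delta/2$, then*

$$
c\,\Delta^{3/2}A_m^{1/2}\le\beta_3(D)\le\beta_2(D)\le C\,\Delta^{3/2}A_m^{1/2}.
$$

*The LS estimator satisfies the upper bound in the limit $N\to\infty$.*

The proof is in App. B. A single linear functional of the weights controls both the gain of the estimator and an oscillation in the difference between its means at offsets $0$ and $\Delta/2$. An estimator with the correct gain cannot suppress this oscillation.

### D. Quartic Estimation: Bias and Consistency

When $A<\Delta/2+|d|$, at most one threshold is crossed, and even the complete quantized waveform does not determine $A$. Everywhere else, degree four suffices.

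**Theorem 2.** *There are polynomials $P_N$ of degree at most four such that $P_N(y_0,\dots,y_{N-1})\to A^2$ as $N\to\infty$, uniformly over*

$$
\varphi\in[0,2\pi),\qquad |d|\le\Delta/2,\qquad \Delta/2+|d|\le A\le A_m.
$$

*No such sequence has degree at most three, even if $d=0$ is known. Moreover,*

$$
\beta_4(D)=\beta_\infty(D)=\frac{\Delta^2}{2}\quad\text{if }\frac\Delta2\in D,\qquad\quad \beta_4(\{0\})=\beta_\infty(\{0\})=\frac{\Delta^2}{8}.
$$

The proof is in App. C. The estimators combine a constant, harmonic powers $|Y_n|^2$ and trispectrum values $Y_{n_1}Y_{n_2}Y_{n_3}Y_{n_4}$. The required degree does not grow with the number of bits.

### E. Quadratic Estimation Bias: Effect of a Known Offset

The hypothesis on $D$ in Theorem 1 cannot be dropped.

**Theorem 3.** *For zero offset, $\beta_2(\{0\})=\beta_3(\{0\})\ge49\Delta^2/128$, and*

$$
\frac{\beta_2(\{0\})}{\Delta^{3/2}A_m^{1/2}}\longrightarrow0\qquad\text{as }A_m/\Delta\to\infty.
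$$

The proof is in App. D. It cancels the LS bias by using correlations at lags of order $\Delta/A_m$.

## IV. Results and Discussion

### A. An Application Example

Suppose that amplitude and offset vary between records, and that an instrument stores only averaged correlations. The following result applies to any processing of these averages, linear or not. Moments refer to the quantized waveform at all lags.

**Corollary 1.** *Let $(A,d)$ be random and independent of $\varphi$.*

1. *There are two distributions on $[\Delta/2,A_m]\times\{0,\pm\Delta/2\}$ whose output moments agree up to order three, while their values of $E(A^2)$ differ by at least $c\Delta^{3/2}A_m^{1/2}$.*
2. *Among distributions with $|d|\le\Delta/2$ and $\Delta/2+|d|\le A\le A_m$, the output moments of orders two and four determine the distribution of $(A,|d|)$.*

The two parts are proved in App. B and App. C, respectively.

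### B. Influence of the Assumptions

The lower bound in Theorem 1 concerns the full amplitude range. Its proof uses small amplitudes to control the weights, so it does not cover estimators designed only for a narrow range near full scale.

Theorems 2 and 3 give no bound on the required record length or on the sensitivity to noise. The quartic coefficients are obtained by an existence argument. The exact order of $\beta_2(\{0\})$ and the best constants in Theorem 1 are not determined.

## V. Conclusions

For noise-free data with unknown offset and a full amplitude range, no quadratic or cubic estimator improves the long-record worst-case bias of LS by more than a constant factor. Degree four removes this limitation and reaches the same bias infimum as unrestricted estimators. When the offset is exactly zero, reweighting improves the order of the LS bias, but uniform consistency still requires degree four.

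## Appendix A. Amplitude Domain Approach: Mean of a Quadratic Estimator

In all Appendices, $\Delta=1$ and $a=A_m\ge3/2$. Write

$$
y(\theta)=\lfloor A\cos\theta+d+\tfrac12\rfloor,\qquad \gamma=\cos(t/2),\qquad \sigma=\sin(t/2).
$$

### A. Proof of Lemma 1

Let $T_0=\mathbb Z+\frac12$ and $T_{1/2}=\mathbb Z$. Almost everywhere,

$$
y(\theta)-d=\sum_{u\in T_d,\ |u|<A}\left(\mathbf 1[A\cos\theta>u]-\tfrac12\right).
$$

This function changes sign under a shift by $\pi$. Hence $E\,y=d$, $R_d(\pi-t)=-R_d(t)$ and $R_d(\pi/2)=0$.

The indicators for $u$ and $v$ describe arcs of half-widths $\alpha=\arccos(u/A)$ and $\alpha'=\arccos(v/A)$. Shift one arc by $t\in(0,\pi)$. The length of their overlap has derivative $-1$ when

$$
|\alpha-\alpha'|<t<\min(\alpha+\alpha',\,2\pi-\alpha-\alpha'),
$$

and derivative zero almost everywhere else. This condition is equivalent to $|\cos t-\cos\alpha\cos\alpha'|<\sin\alpha\sin\alpha'$, that is,

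$$
u^2+v^2-2uv\cos t<A^2\sin^2t.
$$

The last inequality itself forces $|u|,|v|<A$. With $m=u+v$ and $n=u-v$, it becomes (4). Thus $R_d'=-\mathcal N_d/(2\pi)$, which proves (3). ∎

### B. Reduction to a Weight Function

For $A>0$, replacing $(d,\varphi)$ by $(-d,\varphi+\pi)$ changes the sign of the record almost surely. On a symmetric set of offsets, replacing $P(y)$ by $(P(y)+P(-y))/2$ therefore does not increase the worst-case bias over any set of positive amplitudes. A cubic polynomial reduces in this way to $b+\sum b_{iu}y_iy_u$. For $d=0$ the argument also covers $A=0$, so $\beta_3(\{0\})=\beta_2(\{0\})$.

By (3) and the symmetries of $R_d$, the mean of the reduced estimator is

$$
M_d(A)=b_d+\int_0^{\pi/2}\mathcal N_d(A,t)\,w(t)\,dt,\qquad d\in\{0,\tfrac12\}. \tag{A.1}
$$

Here $b_d$ is a constant, and the step function $w$ is the same for both offsets.

Conversely, let $d=0$ and $4\mid N$. By (3), every step function $w$ on the grid of spacing $2\pi/N$ arises from a quadratic form. Since $\mathcal N_0$ is bounded for $A\le a$, the function (A.1) with any $w\in L^1$ is a uniform limit of means of quadratic estimators as $N\to\infty$.

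### C. The Example in Section II

Let $d=0$ and $A=1/(2\cos(\tau/2))\in[1/2,3/2]$. The left side of (4) is at least $(|m|+|n|)^2/4$, so only $(\pm1,0)$ and $(0,\pm1)$ can be counted. Hence

$$
\mathcal N_0(A,t)=2\cdot\mathbf 1[t<\tau]+2\cdot\mathbf 1[t>\pi-\tau]. \tag{A.2}
$$

The counts for $\tau$ and $\pi-\tau$ add up to $4$ almost everywhere, which is twice the count for $\tau=\pi/2$. The values $A^2=9/4$ and $A^2=9/32$ form such a pair, and $\tau=\pi/2$ gives $A^2=1/2$. By (3), the two sources have equal autocorrelations. Their odd moments vanish by the sign symmetry above, and (2) follows.

### D. The LS Estimator

Let $c_n=(2\pi)^{-1}\int_0^{2\pi}y(\theta)e^{-jn\theta}d\theta$, which is real. The $k_i$ are equally spaced modulo $2\pi$, and the variation of $y$ is bounded in terms of $a$. Therefore

$$
Y_n=c_ne^{jn\varphi}+O_{n,a}(1/N) \tag{A.3}
$$

uniformly in $A$, $d$ and $\varphi$. As in [1], [2], the Fourier series of the quantization error gives, for $A>0$,

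$$
2c_1=A+2g,\qquad g=\frac1\pi\sum_{k\ge1}\frac{(-1)^k}{k}\cos(2\pi kd)J_1(2\pi kA).
$$

The quantization error is at most $1/2$, so $|g|\le1/2$. The bound $|J_1(x)|\le Cx^{-1/2}$ gives $|g|\le CA^{-1/2}$. Thus the limiting bias $4g(A+g)$ is $O(\sqrt a)$, which proves the upper bound in Theorem 1.

For $d=0$, the large-argument expansion of $J_1$ shows that this bias equals

$$
\frac{4\sqrt A}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^{3/2}}\cos\left(2\pi kA-\frac{3\pi}4\right)+O(1). \tag{A.4}
$$

## Appendix B. Frequency Domain Approach: Lower Bound on the Bias

The proof uses Poisson summation, a classical tool for lattice points in ovals [10]. For $G$ on $(0,\pi/2]$, put

$$
\|G\|_V=|G(\pi/2)|+\int_0^{\pi/2}|G'(t)|\,dt.
$$

### A. A Lattice Sum

**Lemma 2.** *Let $\epsilon\in\{0,1\}$ and $L\ge1$. Let $f\in C^2[0,\infty)$ satisfy $|f^{(r)}(v)|\le(1+v)^{-4}$ for $r=0,1,2$. Define*

$$
G(t)=\sin t\ {\sum}^*f(Lv_{kl}),\qquad v_{kl}=k^2\gamma^2+l^2\sigma^2-\epsilon,
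$$

*where the sum is over $k\equiv l\equiv\epsilon\pmod 2$, omitting $k^2=l^2=\epsilon$. Then $\|G\|_V\le CL^{-1/2}$.*

*Proof.* Note that $v_{kl}=(k^2-\epsilon)\gamma^2+(l^2-\epsilon)\sigma^2$ and $\gamma^2\ge1/2\ge\sigma^2$. Differentiation gives

$$
G'=\gamma^2{\sum}^*\left[f+2Ll^2\sigma^2f'\right]-\sigma^2{\sum}^*\left[f+2Lk^2\gamma^2f'\right], \tag{B.1}
$$

with $f$ and $f'$ evaluated at $Lv_{kl}$. Every retained pair satisfies $v_{kl}\ge(k^2+l^2)\sigma^2/2$. Termwise estimation yields

$$
|G(\pi/2)|\le CL^{-4},\qquad |G'|\le C(L\sigma^2)^{-3}.
$$

It remains to prove $|G'|\le C$ when $L\sigma^2\le1$. In this range, the second part of (B.1) has magnitude at most

$$
\sigma^2\sum_k\frac{1+2Lk^2}{(1+L(k^2-\epsilon)/2)^2}\ \sum_l\frac1{(1+L\sigma^2(l^2-\epsilon))^2}\le C\sigma^2\cdot L\cdot\frac1{\sigma\sqrt L}\le C.
$$

The bracket in the first part equals $q_k'(|l|\sigma)$, where $q_k(x)=xf(L(x^2+k^2\gamma^2-\epsilon))$. The terms with $|l|=\epsilon$ are $O((1+k^2)^{-1})$.

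For $x\ge x_0=(2+\epsilon)\sigma$, the argument of $f$ is at least $L(x^2+k^2-\epsilon)/2$. Hence

$$
|q_k(x_0)|\le\frac{C\sigma}{1+k^2},\qquad |q_k''(x)|\le\frac{C(Lx+L^2x^3)}{(1+Lx^2)^3(1+k^2)}.
$$

Comparing a Riemann sum of step $2\sigma$ with $\int_{x_0}^\infty q_k'=-q_k(x_0)$ gives

$$
\Bigl|\sum_{l=2+\epsilon,\,4+\epsilon,\dots}q_k'(l\sigma)\Bigr|\le\frac{|q_k(x_0)|}{2\sigma}+\int_{x_0}^\infty|q_k''|\le\frac C{1+k^2}.
$$

Summing over $k$ proves $|G'|\le C\min(1,(L\sigma^2)^{-3})$. Integration completes the proof. ∎

### B. Proof of the Lower Bound in Theorem 1

By App. A, it suffices to consider means of the form (A.1). Let $\beta$ be the supremum of $|M_d(A)-A^2|$ over $A\in[1/2,a]$ and $d\in\{0,1/2\}$. By (2), $\beta\ge49/128$.

*Step 1: control of the weights.* Put $W(\tau)=\int_0^\tau w$. For $0\le\tau\le\pi/2$, (A.2) gives $2W(\tau)=M_0(A)-M_0(1/2)$, where $1/4\le A^2\le1/2$. Thus $|W|\le\beta+1/8\le2\beta$. Integration by parts gives

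$$
\Bigl|\int_0^{\pi/2}wG\,dt\Bigr|\le2\beta\|G\|_V. \tag{B.2}
$$

*Step 2: an identity.* Let $F$ be smooth and compactly supported in $(a/2,a)$. Regard it also as a radial function on $\mathbb R^2$, with transform $\hat F(\xi)=\int F(x)e^{-2\pi jx\cdot\xi}dx$.

By (4), $-\int F'(A)\mathcal N_d(A,t)\,dA$ is the sum of $F$ over the points $(m/2\gamma,\,n/2\sigma)$ with the appropriate parity of $m+n$. Apply Poisson summation with the weight $(-1)^{\epsilon(m+n)}$. Since $\int F'=0$, the constants $b_d$ disappear, and

$$
-\int F'\left[M_{1/2}+(-1)^\epsilon M_0\right]dA=2\int_0^{\pi/2}w(t)\sin t\sum_{k\equiv l\equiv\epsilon\ (2)}\hat F(k\gamma,l\sigma)\,dt. \tag{B.3}
$$

Fix a nonzero smooth function $\chi\ge0$ compactly supported in $(1/2,1)$, and put $\Lambda=\int_0^{\pi/2}w(t)\sin t\,dt$.

*Step 3: the gain.* Take $\epsilon=0$ and $F(A)=\chi(A/a)$. Then $\hat F(\xi)=a^2f(a^2|\xi|^2)$ for a fixed smooth function $f$ that decreases rapidly together with its derivatives.

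Lemma 2 with $L=a^2$ and (B.2) show that the right side of (B.3) is $2a^2\hat\chi(0)\Lambda+O(\beta a)$. The left side is

$$
4\int AF(A)\,dA+O(\beta)=\frac{2a^2\hat\chi(0)}\pi+O(\beta).
$$

Therefore

$$
\Lambda=\frac1\pi+O(\beta/a). \tag{B.4}
$$

*Step 4: the oscillation.* Take $\epsilon=1$ and $F(A)=a^{-1/2}\chi(A/a)J_0(2\pi A)$. Since $J_0(x)$ and $J_0'(x)$ are $O(x^{-1/2})$, we have $\int|F'|\le C$. The left side of (B.3) is therefore $O(\beta)$.

The function $J_0(2\pi|x|)$ is the mean of $e^{2\pi jx\cdot\omega}$ over unit vectors $\omega$. Hence $\hat F(\xi)$ is the mean of $a^{3/2}\hat\chi(a(\xi-\omega))$. If $\rho=|\xi|\ge1$ and $\vartheta\in[-\pi,\pi]$ is the angle between $\xi$ and $\omega$, then $|\xi-\omega|\ge c(\rho-1+|\vartheta|)$. The rapid decay of $\hat\chi$ and its derivatives gives

$$
|\partial_\rho^r\hat F|\le Ca^{1/2+r}(1+a(\rho-1))^{-8},\qquad r=0,1,2.
$$

Also, $1+a(\rho^2-1)\le(1+a(\rho-1))^2$. For $\rho\ge1$ we may thus write $\hat F=C\sqrt a\,f(a(\rho^2-1))$, with $f$ as in Lemma 2.

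The four terms $k^2=l^2=1$ in (B.3) lie on the unit circle for every $t$. There $\hat F$ takes the value

$$
\hat F_*=\frac{2\pi}{\sqrt a}\int\chi(A/a)J_0^2(2\pi A)\,A\,dA\ge c\sqrt a,
$$

by the large-argument expansion of $J_0$. Lemma 2 with $L=a$ and (B.2) bound the contribution of all other terms by $O(\beta)$. Consequently $8\hat F_*\Lambda=O(\beta)$, so $\Lambda=O(\beta/\sqrt a)$. Together with (B.4), this gives $\beta\ge c\sqrt a$. ∎

### C. Proof of Corollary 1, Part 1

This step uses the standard duality between approximation and moment matching, as in [11]. In $C([1/2,a]\times\{0,1/2\})$, consider the span of $1$ and the second moments $d^2+R_d(t;A)$ for all $t$. Its elements have the form (A.1), so its distance from $A^2$ is at least $c\sqrt a$.

The Hahn–Banach and Riesz theorems give a signed measure $\mu$ of total variation one that annihilates this span and satisfies $\int A^2d\mu\ge c\sqrt a$. Then $2\mu^+$ and $2\mu^-$ are probability measures with equal output second moments. Giving $d$ an independent random sign preserves these moments and makes the odd ones vanish. ∎

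## Appendix C. Amplitude Domain Approach: Fourth-Order Moments

Let $\Omega=\{p=(A,d):0\le d\le1/2,\ 1/2+d\le A\le a\}$. The coefficients $c_n$ are continuous on $\Omega$.

**Lemma 3.** *The functions $1$, $c_n^2$ and $c_{n_1}c_{n_2}c_{n_3}c_{n_4}$, with all indices nonzero and $n_1+\dots+n_4=0$, span a dense subspace of $C(\Omega)$.*

### A. Proof of Lemma 3

Let a finite signed measure $\mu$ annihilate these functions. By the Hahn–Banach theorem, it suffices to show that $\mu=0$.

Let $\nu$ be the distributional derivative of $\theta\mapsto y(\theta+\varphi)$. It has an atom of mass $\pm1$ at each threshold crossing, according to the direction of the crossing. Its Fourier coefficients are $jnc_ne^{jn\varphi}$. Hence

$$
\int_\Omega E(\nu^{\otimes r})\,d\mu=0,\qquad r=2,4, \tag{C.1}
$$

because all Fourier coefficients of these measures vanish.

*An elimination rule.* Suppose $\mu$ is concentrated on a Borel set $U$, and let $S\subseteq U$ be Borel. Suppose each $p\in S$ is assigned, in a Borel way, an ordered quadruple $X(p)$ of its crossing instants such that:

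- (i) no shift of $X(p)$ consists of crossings of another $p'\in U$;
- (ii) the products of the four crossing signs, summed over the shifts of $X(p)$ that consist of crossings of $p$, give a number $\ell(p)\ne0$.

Then $\mu$ vanishes on $S$. Indeed, for Borel $B\subseteq S$, the set of all shifts of $X(p)$ with $p\in B$ is an injective Borel image of the product of $B$ and the circle. It is therefore Borel [12, §15.A]. Evaluating (C.1) on this set gives $\int_B\ell\,d\mu=0$ for every such $B$.

To apply the rule to $p$, represent the instant $\theta$ by the point $(A\cos\theta,A\sin\theta)$. A shifted sinusoid with parameters $p'=(A',d')$ is then an affine function

$$
s'(x)=\xi\cdot x+d',\qquad |\xi|=A'/A.
$$

If it crosses thresholds at all points of $X(p)$, then $\xi$ has integer scalar products with the group $\Gamma$ generated by their differences. If moreover $\xi=\pm(1,0)$, then $d'\equiv\pm d\pmod1$. In that case $p'=p$, and the product of the four signs is unchanged.

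Let $K(p)$ be the number of thresholds in the open interval $(d-A,d+A)$.

*Step 1: $K\ge3$.* Put $z=1/2-d$. The thresholds $-1/2$, $1/2$ and $3/2$ are crossed at the points

$$
Q_i=(z+i,h_i),\qquad \bar Q_i=(z+i,-h_i),\qquad i=-1,0,1,
$$

where $h_i=\sqrt{A^2-(z+i)^2}$ and $0<h_1\le h_{-1}\le h_0$. Let $\delta=2h_0-h_1-h_{-1}$. Since $h_0^2-h_{\pm1}^2=1\pm2z$,

$$
0<\delta=\frac{1+2z}{h_0+h_1}+\frac{1-2z}{h_0+h_{-1}}\le\frac2{h_1+\sqrt{1+h_1^2}}. \tag{C.2}
$$

Take $X(p)=(Q_1,Q_0,Q_{-1},\bar Q_i)$, with $i$ chosen below. Then $\Gamma$ is generated by $(1,h_1-h_0)$, $(0,\delta)$ and $(0,2h_i)$. The aim is to have $2h_i\ne\delta$ and a vector $(0,v)\in\Gamma$ with $0<v\le0.9$.

- If $\delta>1.8$, then (C.2) gives $h_1<1/9$. Take $i=1$ and $v=2h_1$.
- If $\delta\le1.8$ and some $2h_i\notin\delta\mathbb Z$, take the least such $i$ and $v=\operatorname{dist}(2h_i,\delta\mathbb Z)$.
- Otherwise $2h_i=n_i\delta$ for all three indices, with positive integers $n_i$. Take $i=0$. Since $2n_0=2+n_1+n_{-1}$, we have $n_0\ge2$. If $n_1\ge2$, then (C.2) gives $\delta(\delta+\sqrt{1+\delta^2})\le2$, so $v=\delta<0.9$ works.

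When such a $v$ exists, $\xi_2\ne0$ implies $|\xi|\ge10/9$, while $\xi_2=0$ makes $\xi_1$ a nonzero integer. Thus

$$
p'=p\quad\text{or}\quad A'\ge\tfrac{10}9A. \tag{C.3}
$$

In the first case $\xi=\pm(1,0)$, so (ii) holds.

There remains the third case with $n_1=1$. The relations $2n_0=3+n_{-1}$ and $n_{-1}\le n_0$ leave two possibilities.

- If $(n_{-1},n_0)=(1,2)$, then $z=0$ and $A=\delta=2/\sqrt3$. The crossings form a regular hexagon, and $\Gamma$ is the hexagonal lattice containing them. Its dual has six unit vectors, each giving $p'=p$. All its other nonzero vectors have length at least $\sqrt3$. Opposite unit vectors give equal sign products, so $\ell(p)$ is twice an odd integer.
- If $(n_{-1},n_0)=(3,3)$, then $z=1/2$, $\delta=1$ and $\Gamma=\mathbb Z^2$. The four points are $(\frac32,\frac12)$, $(\frac12,\frac32)$, $(-\frac12,\frac32)$ and $(\frac12,-\frac32)$. Each of the four unit vectors of the dual gives $p'=p$ and sign product $-1$. All its other nonzero vectors have length at least $\sqrt2$.

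So (C.3) and (ii) hold in these two cases as well.

Next, no $p'$ with $K(p')\le2$ crosses at all points of $X(p)$. Such a sinusoid would have exactly four crossings. It would take one threshold value at two cyclically adjacent points and a neighboring threshold value at the other two. The points $Q_1$ and $Q_{-1}$ are not adjacent, so

$$
|\xi_2|\delta=|2s'(Q_0)-s'(Q_1)-s'(Q_{-1})|=1.
$$

Then $|s'(Q_i)-s'(\bar Q_i)|=2h_i/\delta$ would be $0$ or $1$, contrary to the choice of $i$.

Apply the elimination rule successively, for $k=0,1,\dots$, to

$$
S=\{K\ge3,\ 0.9^{k+1}a<A\le0.9^ka\},\qquad U=\{K\le2\}\cup\{A\le0.9^ka\}.
$$

Condition (i) follows from (C.3) and the preceding paragraph. Hence $\mu$ is concentrated on $\{K\le2\}$.

*Step 2: $K=2$ and $d>0$.* Let $X(p)$ consist of all four crossings. They form a trapezoid whose vertical sides have different lengths, so these are its only parallel sides. A sinusoid with $K\le2$ that crosses at these points is constant on two parallel sides, with values differing by one. Thus $\xi=\pm(1,0)$, and the rule eliminates this set.

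*Step 3: the remaining parameters.* The measure $\mu$ is now concentrated on two curves,

$$
\{d=0,\ 1/2\le A\le3/2\}\qquad\text{and}\qquad\{A=1/2+d\}.
$$

Each is parametrized injectively by the half-width $\alpha\in[0,\pi/2]$ of the pulse $y=1$. They meet only at $\alpha=0$.

For $0<t<\pi$, put $Z=y(\varphi+t)-y(\varphi)$, which equals $\nu((0,t])$ almost surely. By (C.1), $\mu$ annihilates $E Z^2$ and $E Z^4$. On the second curve $Z^4=Z^2$, whereas on the first

$$
E(Z^4-Z^2)=\frac{12}\pi\max(2\alpha+t-\pi,\,0).
$$

Differentiation in $t$ shows that $\mu$ vanishes on the part $\alpha>0$ of the first curve. On the second curve $EZ^2=\min(t,2\alpha)/\pi$, and the same argument applies. The last point has zero mass because $\mu$ annihilates constants. ∎

### B. Proof of Theorem 2 and Corollary 1, Part 2

For $n\ne0$, $c_n(A,-d)=-(-1)^nc_n(A,d)$. The functions in Lemma 3 are therefore even in $d$. Their means are determined by the output moments of orders two and four, so Lemma 3 proves part 2 of Corollary 1.

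Approximate $A^2$ on $\Omega$ by a finite combination of these functions. Replace $c_n^2$ by $|Y_n|^2$ and each fourfold product by $\operatorname{Re}(Y_{n_1}Y_{n_2}Y_{n_3}Y_{n_4})$. By (A.3), the phase factors cancel and the replacement error tends uniformly to zero. Letting the approximation error decrease sufficiently slowly with $N$ gives the sequence $P_N$. Degree at most three is excluded by (2).

Now let $d\ge0$ and $A<1/2+d$. If a threshold is crossed, multiply both $A$ and $1/2-d$ by $1/(A+1/2-d)$. This leaves the quantized waveform unchanged and gives a point of $\Omega$ whose amplitude $\bar A$ satisfies $A\le\bar A\le1$. If no threshold is crossed, all $c_n$ with $n\ne0$ vanish, as they do at $(1/2,0)$. In that case take $\bar A=1/2$.

Since (A.3) is uniform over all parameters, $P_N\to\bar A^2$ uniformly on this region, and $0\le\bar A^2-A^2\le1$. Negative offsets follow by evenness. Thus $P_N-1/2$ gives $\beta_4(D)\le1/2$. For $d=0$ we have $\bar A=1/2$, so $P_N-1/8$ gives $\beta_4(\{0\})\le1/8$.

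Conversely, for $d=1/2$ all amplitudes in $(0,1)$ produce the same record. For $d=0$ the same holds on $[0,1/2)$. Every estimator therefore has worst-case bias at least $1/2$ and $1/8$, respectively. ∎

## Appendix D. Frequency Domain Approach: Bias Reduction at Zero Offset

The first assertion of Theorem 3 was proved in App. A. For the second, write $e(x)=e^{2\pi jx}$ and let $a\to\infty$.

Call a family of functions on $[0,a]$ *attainable* if it equals $\int\mathcal N_0(A,t)w_a(t)\,dt+O(1)$, uniformly in $A$, for some complex $w_a\in L^1$. A *packet* with frequency $\xi>0$ and onset $x>0$ is a family

$$
\sqrt a\,\psi(A/a)\,e(\xi A),
$$

where $\psi$ is fixed, smooth and compactly supported in $[x,\infty)$. Implied constants may depend on $\psi$, $\xi$ and $x$.

**Lemma 4.** *Every packet is attainable.*

*Proof.* Packets with $x\ge1$ vanish on $[0,a]$, so assume $x<1$. Put $z=1/(2\sigma)$ and $U(z)=\psi(z/a)e(\xi z)$, and choose $w(t)=U'(z)|dz/dt|$. For large $a$, (4) gives

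$$
\int\mathcal N_0w\,dt=\sum_{m+n\ \mathrm{odd}}\int U'(z)\,\mathbf 1\!\left[\frac{m^2}4+\frac{m^2}{4(4z^2-1)}+n^2z^2<A^2\right]dz.
$$

On the support of $U$, $z$ is of order $a$. Only $|m|\le2a$ and $|n|\le1/x$ contribute, and the middle term in the indicator is $O(1)$.

For $n=0$, the indicator is constant on the support of $U$ unless $0<A^2-m^2/4=O(1)$. This happens for $O(1)$ values of $m$. Constant indicators contribute zero. The others are monotone in $z$ and contribute at most $\max|U|$ each.

For $n\ne0$, deleting the middle term changes the indicator, within the support of $U$, on a set of length $O(1/a)$. There are $O(a)$ such pairs, and $U'=O(1)$. Therefore

$$
\int\mathcal N_0w\,dt=2\sum_{n\ge1}\ \sum_{\substack{u\in\mathbb Z+(n+1)/2\\ |u|<A}}U\!\left(\frac{\sqrt{A^2-u^2}}n\right)+O(1).
$$

The sum vanishes for $A\le xa$. For $xa\le A\le a$, apply Poisson summation in $u$ and substitute $u=A\sin\vartheta$. The term of index $k\in\mathbb Z$ is

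$$
(-1)^{k(n+1)}A\int_{-\pi/2}^{\pi/2}\psi\!\left(\frac{A\cos\vartheta}{na}\right)\cos\vartheta\ e\bigl(A\rho\cos(\vartheta-\vartheta_0)\bigr)\,d\vartheta,
$$

where $\rho=\sqrt{\xi^2/n^2+k^2}$, $\cos\vartheta_0=\xi/(n\rho)$ and $\sin\vartheta_0=-k/\rho$.

The integrand is supported where $\cos\vartheta\ge x$. For large $|k|$, two integrations by parts bound the term by $O(A^{-1}k^{-2})$. For the finitely many other $k$, use the stationary phase formula [13, Thm. 7.7.5]:

$$
\int b(\vartheta)\,e\bigl(L\cos(\vartheta-\vartheta_0)\bigr)\,d\vartheta=L^{-1/2}b(\vartheta_0)\,e(L-\tfrac18)+O(L^{-3/2}),
$$

uniformly for $b$ in a bounded subset of $C_c^\infty(-\pi/2,\pi/2)$. With $\kappa=n^2\rho/\xi$, the result is

$$
\int\mathcal N_0w\,dt=2\sqrt A\sum_{n\ge1,\ k\in\mathbb Z}(-1)^{k(n+1)}\frac{\xi}{n\rho^{3/2}}\,\psi\!\left(\frac A{\kappa a}\right)e(\rho A-\tfrac18)+O(1).
$$

Only the finitely many terms with $\kappa x<1$ can be nonzero on $[0,a]$.

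The term $(n,k)=(1,0)$ is $2\sqrt{A/\xi}\,\psi(A/a)\,e(\xi A-1/8)$. By the choice of $\psi$, it can be made equal to any prescribed packet with frequency $\xi$ and onset $x$. Every other term is a packet with frequency $\xi'=\rho$ and onset $x'=\kappa x$. Since $\kappa^2=n^2+n^4k^2/\xi^2$,

$$
\frac{x'}{\xi'}\ge\frac x\xi,\qquad x'^2\ge x^2+\min\left(3x^2,\frac{x^2}{\xi^2}\right).
$$

Cancel these other packets by the same construction, and repeat. Neither $x$ nor $x/\xi$ decreases, so the squared onset grows by at least a fixed amount in each generation. After finitely many generations, every remaining packet has onset at least one. ∎

To finish the proof of Theorem 3, fix $\eta>0$. Truncate the absolutely convergent series in (A.4), and approximate $\sqrt s$ uniformly on $[0,1]$ by a function in $C_c^\infty(0,\infty)$. The limiting LS bias is then within $\eta\sqrt a+O(1)$ of the real part of a finite sum of packets.

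By Lemma 4 and the converse statement following (A.1), this real part is within $O_\eta(1)$ of the mean of a real quadratic form, for all sufficiently large $N$ divisible by four. Subtracting that form from the LS estimator gives

$$
\beta_2(\{0\})\le\eta\sqrt a+O_\eta(1).
$$

Since $\eta$ is arbitrary, the theorem follows. ∎
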